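# Real-Time Energy Management Without a State-of-Charge Gauge: A Sharp Iterated-Logarithm Law for Battery Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online energy management schemes price stored energy by reading the battery level. In practice, this level is often inferred by charge counting, whose error accumulates until the battery is found full or empty. This paper asks how much capacity a microgrid needs when full and empty alarms are its only battery feedback. It assumes i.i.d. microgrid states, a dual function with a nondegenerate quadratic maximum, overflow and underflow settled at a loss, and bounded zero-mean counting errors that are independent across slots and batteries. For a fixed network with capacities $B_i$ proportional to $B\to\infty$, the smallest achievable gap to the infinite-storage cost is shown to be**

$$(2+o(1))\,\log B\,\log\log B\,\sum_i \frac{\nu_i^4}{H_{ii}B_i^2},$$

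**where $\nu_i^2>0$ is the error variance and $-\mathbf H$ is the dual Hessian. The lower bound covers all causal policies with this feedback. It is matched by a learning-aided scheme that knows the error variances but not the state distribution. After an alarm, the scheme steers the battery along the envelope of the law of the iterated logarithm. A gap $\mu$ thus requires capacity of exact order $\sqrt{\log(1/\mu)\log\log(1/\mu)/\mu}$.**

***Index Terms*—Energy management, microgrids, state of charge, partial observation, stochastic approximation.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $t$, $n$ | Slot index, and slots since the start of an episode or cycle |
| $N$, $i$ | Number and index of batteries |
| $B_i=\gamma_iB$ | Capacity of battery $i$, with $\gamma_i>0$ fixed |
| $\ell$, $\Lambda$ | $\log\log B$, and $\log B\log\log B$ |
| $\mathbf s_t$, $\mathbf x_t$, $\mathbf b_t$ | Microgrid state, decision, and scheduled charge |
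| $\mathbf w_t$, $\nu_i^2$ | Counting error, and its variance at battery $i$ |
| $\mathbf q_t$, $\hat{\mathbf q}_t$ | True battery levels, and charge counters |
| $\boldsymbol\lambda^*$, $\hat{\boldsymbol\lambda}_t$, $\check{\boldsymbol\lambda}_t$ | Optimal, empirical, and effective multipliers |

## I. Introduction

Storage lets a microgrid move energy from cheap slots to expensive ones. Since capacity is costly, online schemes are compared by the capacity they need to come within $\mu$ of the optimal average cost. Stochastic dual gradient iterations use $\mathcal O(1/\mu)$ [2]. Building on [3], [4], Li, Chen, Wang, and Giannakis [1] proposed online learning-aided management (OLAM), and reported the requirement $\mathcal O(\log^2(\mu)/\sqrt\mu)$. The OLAM multiplier is a learned price plus an affine function of the battery level. For a single buffer, the inverse-square relation between gap and buffer size goes back to [5], [6]; see also [7].

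These schemes rely on the true level, but stored energy is not measured directly. It is commonly estimated by integrating the metered current. The error of this count grows without bound, and a known remedy is to reset it when the battery is full or empty [8]. If the terminal voltage is uninformative in between, the boundary events that [1] strives to make rare are the only occasions on which the controller learns what its batteries hold. *What is the best cost–capacity tradeoff when these events are the only feedback?*

Imperfect knowledge of the state of charge has been studied for single harvesting devices [9], [10]. Inventories observed only at stockouts have been treated by dynamic programming [11]. We know of no large-capacity law for alarm-only feedback. The closest mathematical results concern *observed* Brownian motion: drift control in an interval is solved in [12], and staying on one side of a Brownian path for time $T$ is shown in [13] to take energy of order $\log T$. Here the path is hidden, and an iterated logarithm appears.

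Under the assumptions in Section III, the contributions are as follows; see also Table I.

c1) Every alarm-only policy has gap at least $(\Gamma-o(1))\Lambda/B^2$, with a constant $\Gamma$ that is explicit on any fixed network.

c2) A blind variant of OLAM attains this bound within any factor larger than one, without knowing the state distribution. Its capacity is of smaller order than that prescribed in [1] for exactly known levels.

c3) Exact level readings give a gap of order $B^{-2}$, so losing the gauge costs a factor of order exactly $\log B\log\log B$. The constant $\Gamma$ also yields a cube-root rule for sizing the batteries.

**Table I. Related work on storage of size $B$**

| Reference | Level feedback | Network | Result |
|---|---|---|---|
| [5], [6] | Exact | No | Inverse-square scale |
| [7] | Exact | No | Gap $\mathcal O(\log^2B/B^2)$ |
| [1] | Exact | Yes | Gap $\mathcal O(\log^4B/B^2)$ |
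| [9]–[11] | Partial | No | Policy optimization |
| This work | Alarms only | Yes | Optimal gap $\sim\Gamma\Lambda/B^2$ |

*Notation:* $[x]_a^b$ is the projection onto $[a,b]$, and $\mathbf 1_i$ is the $i$th unit vector. Write $\langle Y_t\rangle:=\limsup_T T^{-1}\sum_{t\le T}\mathbb EY_t$. The *rate* of a family of events is this average of their counts; the *lower rate* uses $\liminf$. Positive constants $c,C$ depend only on the model and may change between lines. Asymptotic notation refers to $B\to\infty$ with any accuracy parameter $\varepsilon$ fixed, uniformly over policies and histories. Estimates are asserted for sufficiently large $B$.

## II. System Modeling

### A. Modeling Preliminaries

As in [1], the state $\mathbf s_t$ collects prices $\boldsymbol\alpha_t$, renewable outputs $\mathbf r_t$, and demands $\mathbf d_t$. The decision $\mathbf x_t$ collects trades $\mathbf p_t$, generation $\mathbf g_t$, flows $\mathbf f_t$, phases $\boldsymbol\theta_t$, and scheduled charges $\mathbf b_t\in\mathbb R^N$. It costs $\Phi_t(\mathbf x_t):=\Phi(\mathbf x_t;\mathbf s_t)$ and lies in a set $\mathcal X_t:=\mathcal X(\mathbf s_t)$. For a DC network, this set is given by operating limits and

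$$\mathbf g_t+\mathbf p_t+\mathbf r_t+\mathbf A\mathbf f_t=\mathbf d_t+\mathbf S\mathbf b_t,\qquad \mathbf f_t=\mathbf D\mathbf A^\top\boldsymbol\theta_t .$$

Here $\mathbf A$ is the incidence matrix, $\mathbf D$ holds the line susceptances, and $\mathbf S$ assigns batteries to buses. The analysis does not depend on this particular form.

The energy actually stored differs from the schedule by an unobserved error $\mathbf w_t$:

$$y^i_{t+1}=q^i_t+b^i_t+w^i_t,\qquad q^i_{t+1}=[y^i_{t+1}]_0^{B_i}. \tag{1}$$

The underflow $u^{-,i}_t:=\max\{-y^i_{t+1},0\}$ is bought at price $\overline\pi_i$. The overflow $u^{+,i}_t:=\max\{y^i_{t+1}-B_i,0\}$ is sold at price $\underline\pi_i$. Battery $i$ raises an *alarm* at time $t$ if $q^i_t\in\{0,B_i\}$.

### B. Problem Statement

A policy is *blind* if $\mathbf x_t$ is a measurable function of $\mathbf s_1,\dots,\mathbf s_t$, the initial levels, an independent random seed, and the alarms up to time $t$. An alarm reveals the battery, the boundary, and the amount clipped. The policy may depend on all model distributions.

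The goal is to minimize over blind policies the gap

$$\mathcal G:=\big\langle \Phi_t(\mathbf x_t)+\overline{\boldsymbol\pi}^\top\mathbf u^-_t-\underline{\boldsymbol\pi}^\top\mathbf u^+_t\big\rangle-\tilde\Phi^*,$$

where $\tilde\Phi^*$ is the infinite-storage cost defined next. Denote the infimum by $\mathcal G^*(B)$.

## III. Lagrange Duality and the Fully Observed Benchmark

### A. Problem Reformulation

Relaxing the battery constraints to $\mathbb E\mathbf b_t=\mathbf 0$ gives the dual functions

$$\mathcal D_t(\boldsymbol\lambda):=\min_{\mathbf x\in\mathcal X_t}\{\Phi_t(\mathbf x)+\boldsymbol\lambda^\top\mathbf b\},\qquad \mathcal D:=\mathbb E\mathcal D_t,\qquad \tilde\Phi^*:=\max\mathcal D .$$

The following assumptions hold throughout.

**(as1)** The states are i.i.d. Feasible decisions have uniformly bounded cost and $\|\mathbf b\|\le M$. The minimum above has a measurable minimizer $\mathbf x_t(\boldsymbol\lambda)$, with charge $\mathbf b_t(\boldsymbol\lambda)$.

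**(as2)** The errors $w^i_t$ are i.i.d. over $t$, independent across batteries, and independent of the states. They have mean zero and variance $\nu_i^2>0$, and $|w^i_t|\le M$.

**(as3)** For some $\boldsymbol\lambda^*$ and $\mathbf H\succ0$, $\ \mathcal D(\boldsymbol\lambda^*+\boldsymbol\delta)=\tilde\Phi^*-\frac12\boldsymbol\delta^\top\mathbf H\boldsymbol\delta+o(\|\boldsymbol\delta\|^2)$ as $\boldsymbol\delta\to\mathbf 0$.

**(as4)** $\underline{\boldsymbol\pi}<-\boldsymbol\lambda^*<\overline{\boldsymbol\pi}$ entrywise.

Assumption (as3) is a local counterpart of the strong concavity and smoothness used in [1]. Since $-\boldsymbol\lambda^*$ is the marginal value of stored energy, (as4) says that clipping loses money.

Define the excess cost and the dual deficit by

$$R_t:=\Phi_t(\mathbf x_t)+\boldsymbol\lambda^{*\top}\mathbf b_t-\mathcal D_t(\boldsymbol\lambda^*)\ge0,\qquad F_t(\boldsymbol\delta):=\mathcal D_t(\boldsymbol\lambda^*)-\mathcal D_t(\boldsymbol\lambda^*+\boldsymbol\delta).$$

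Summing (1) over time writes the gap as an average of nonnegative terms:

$$\mathcal G=\big\langle R_t+(\overline{\boldsymbol\pi}+\boldsymbol\lambda^*)^\top\mathbf u^-_t+(-\boldsymbol\lambda^*-\underline{\boldsymbol\pi})^\top\mathbf u^+_t\big\rangle. \tag{2}$$

By the definition of $\mathcal D_t$, every $\boldsymbol\delta$ satisfies

$$R_t\ge-\boldsymbol\delta^\top\mathbf b_t-F_t(\boldsymbol\delta),\quad\text{with equality if }\mathbf x_t=\mathbf x_t(\boldsymbol\lambda^*+\boldsymbol\delta). \tag{3}$$

Moreover, $|F_t(\boldsymbol\delta)|\le M\|\boldsymbol\delta\|$. Hence by (as3), the convex function $F:=\mathbb EF_t$ obeys

$$c\min\{\|\boldsymbol\delta\|,\|\boldsymbol\delta\|^2\}\le F(\boldsymbol\delta)\le C\|\boldsymbol\delta\|^2. \tag{4}$$

Let $\mathcal F_t$ be generated by the seed and by all states and errors before slot $t$, and let $\mathbb E_t$ condition on it. Taking $\boldsymbol\delta$ to be a small multiple of $-\mathbb E_t\mathbf b_t$ in (3) gives

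$$\mathbb E_tR_t\ge c\|\mathbb E_t\mathbf b_t\|^2. \tag{5}$$

### B. Management With a Gauge

The next statement is the network form of the classical inverse-square law [5], [6]. It serves only as a benchmark.

**Proposition 1:** If policies may also read $\mathbf q_t$, the optimal gap is $\Theta(B^{-2})$.

*Proof:* See Appendix A. ∎

## IV. Blind Learning-Aided Energy Management

The scheme, termed b-OLAM, keeps counters $\hat{\mathbf q}_{t+1}=\hat{\mathbf q}_t+\mathbf b_t$ and works in *episodes*. Let $n$ be the number of slots since the current episode began. Within an episode, variables are indexed by this clock. For $\varepsilon\in(0,1)$, set

$$n_0:=\lceil\log B\rceil,\qquad n_1:=\lceil B^2/\log B\rceil,\qquad \bar n:=[n]_{n_0}^{n_1},$$

$$d:=B/\ell,\qquad a_i:=(1+\varepsilon)\nu_i\sqrt{2\ell},\qquad \mu_n:=\sqrt\ell/\bar n .$$

Alarms at clock values $n<n_0$ are ignored. The first alarm with $n\ge n_0$ ends the episode. The counters of the batteries then in alarm are reset to their true levels, and the other counters are projected onto $[0,B_i]$.

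At the start of an episode, the *active set* is $\mathcal A:=\{i:|\hat q^i_0-B_i/2|>d\}$. Let $\varsigma_i$ be the sign of $B_i/2-\hat q^i_0$. The counters track a reference $\boldsymbol\beta_n$ in two stages.

*Escape ($n<n_1$).* Active batteries use

$$\beta^i_n=\hat q^i_0+\varsigma_ia_i\,n/\sqrt{\bar n}. \tag{6}$$

Inactive batteries use $\beta^i_n=\hat q^i_n$, so they receive no feedback.

*Centering ($n\ge n_1$).* The reference restarts from $\boldsymbol\beta_{n_1}=\hat{\mathbf q}_{n_1}$. Each entry moves toward $B_i/2$ at speed $a_i/\sqrt{n_1}$ and stops there.

The multipliers follow the learn-and-adapt structure of [1], [3], [4], now with a moving gain and reference:

$$\check{\boldsymbol\lambda}_t=\hat{\boldsymbol\lambda}_t+\mu_n(\hat{\mathbf q}_t-\boldsymbol\beta_n),\qquad \hat{\boldsymbol\lambda}_{t+1}=\hat{\boldsymbol\lambda}_t+t^{-1}\mathbf b_t(\hat{\boldsymbol\lambda}_t). \tag{7}$$

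> **Algorithm 1: b-OLAM**
>
> **Initialize** $\hat{\boldsymbol\lambda}_1$ and $\hat{\mathbf q}_1=\mathbf q_1$, and start an episode. **For** $t=1,2,\dots$:
> 1. If $n\ge n_0$ and there is an alarm, correct the counters and start a new episode.
> 2. Form $\check{\boldsymbol\lambda}_t$, observe $\mathbf s_t$, and dispatch $\mathbf x_t(\check{\boldsymbol\lambda}_t)$.
> 3. Update the counters, the clock, and $\hat{\boldsymbol\lambda}_t$.

*Remark 1:* For $n\ge n_0$, the displacement in (6) is $(1+\varepsilon)\nu_i\sqrt{2n\log\log B}$. This is the iterated-logarithm envelope of the accumulated error over a horizon of about $B^2$ slots.

*Remark 2:* The scheme uses neither $\mathbf H$ nor the state distribution. Each feedback term depends only on the local counter and a common clock. The two per-slot minimizations have the same form as in [1], and are assumed to be solved exactly.

## V. Optimality of b-OLAM

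Define

$$\Gamma:=2\sum_{i=1}^N\frac{\nu_i^4}{H_{ii}\gamma_i^2}.$$

This constant combines how often a battery must reach a boundary with what it costs to leave one. The first two lemmas bound these factors.

**Lemma 1:** Under any blind policy and from any finite stopping time, the conditional mean time to the next alarm of battery $i$ is at most $(1+o(1))B_i^2/(4\nu_i^2)$.

*Proof:* See Appendix B. ∎

A *cycle* of battery $i$ is the interval between two of its consecutive alarms.

**Lemma 2:** Fix $\varepsilon\in(0,1/10)$ and let $m:=\lceil B^{2-6\varepsilon}\rceil$. Call a cycle of battery $i$ *cheap* if it is longer than $m$ and its first $m$ slots satisfy

$$\sum R_t<(1-C_1\varepsilon)\frac{\nu_i^2\Lambda}{2H_{ii}} .$$

There is a model constant $C_1$ such that, under any blind policy and given any past, a cycle is cheap with probability at most $3/\log^2B$.

*Proof:* See Appendix C. ∎

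In a network, these costs need not add up. A full battery could discharge into an empty one, so that both escape for the price of one. The proof of the next theorem shows that a blind controller cannot arrange this often enough to matter.

**Theorem 1:** Under (as1)–(as4), every blind policy has $\mathcal G\ge(\Gamma-o(1))\Lambda/B^2$.

*Proof:* See Appendix D. ∎

The next two lemmas concern b-OLAM once learning has settled. They assume that the empirical multiplier used for dispatch always satisfies $\|\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*\|\le B^{-2}$.

**Lemma 3:** Given any past at the start of an episode, the following hold.

(a) The expected sum over the episode of the terms in (2) is at most $C\Lambda$. If $\mathcal A=\{i\}$, it is at most $((1+\varepsilon)^2+o(1))\,\nu_i^2\Lambda/(2H_{ii})$.

(b) With probability $1-o(1)$, the bound $\|\hat{\mathbf q}_n-\boldsymbol\beta_n\|\le\sqrt2\,\ell^{3/8}\sqrt{\bar n}$ holds throughout both stages, endpoints included, and no inactive counter moves by more than $d/2$ during the escape stage.

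*Proof:* See Appendix E. ∎

**Lemma 4:** Episodes with $\mathcal A=\{i\}$ have rate at most $(1+o(1))4\nu_i^2/B_i^2$. Episodes with $|\mathcal A|\ne1$ have rate $o(B^{-2})$.

*Proof:* See Appendix F. ∎

**Theorem 2:** Under (as1)–(as4), b-OLAM has $\mathcal G\le((1+\varepsilon)^2\Gamma+o(1))\Lambda/B^2$. Consequently,

$$\lim_{B\to\infty}\frac{B^2\,\mathcal G^*(B)}{\log B\,\log\log B}=\Gamma. \tag{8}$$

*Proof:* By (3) and (7),

$$\mathbb E_t\|\hat{\boldsymbol\lambda}_{t+1}-\boldsymbol\lambda^*\|^2\le\|\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*\|^2-\frac2tF(\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*)+\frac{M^2}{t^2}.$$

The supermartingale convergence theorem [14] shows that, almost surely, $\|\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*\|$ converges and $\sum_tF(\hat{\boldsymbol\lambda}_t-\boldsymbol\lambda^*)/t<\infty$. By (4), $\hat{\boldsymbol\lambda}_t\to\boldsymbol\lambda^*$.

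From a time $t_0$ on, replace $\hat{\boldsymbol\lambda}_t$ in the dispatch by its projection onto the ball of radius $B^{-2}$ about $\boldsymbol\lambda^*$. The modified policy is blind. It agrees with b-OLAM forever, with probability tending to one as $t_0\to\infty$. Costs are bounded, so it suffices to bound its gap uniformly in $t_0$.

The stretch before the first episode starting after $t_0$ is finite by Lemma 1, and can be discarded. The active set is known when an episode starts, so Lemmas 3(a) and 4 give

$$\mathcal G\le\sum_i\frac{4\nu_i^2}{B_i^2}\,(1+\varepsilon)^2\frac{\nu_i^2\Lambda}{2H_{ii}}+o(\Lambda/B^2).$$

Letting $\varepsilon\to0$ and using Theorem 1 proves (8). ∎

**Corollary 1:** With $\mu:=\mathcal G^*(B)$ and $B\to\infty$,

$$B\sim\sqrt{\frac{\Gamma\log(1/\mu)\log\log(1/\mu)}{2\mu}}.$$

Among fixed proportions $\gamma_i$, the leading term of the total capacity is smallest for $\gamma_i\propto(\nu_i^4/H_{ii})^{1/3}$. In that case,

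$$\sum_iB_i\sim\Big(\sum_i(\nu_i^4/H_{ii})^{1/3}\Big)^{3/2}\sqrt{\frac{\log(1/\mu)\log\log(1/\mu)}{\mu}}.$$

*Proof:* Invert (8), using $\log B\sim\frac12\log(1/\mu)$. Then apply Hölder's inequality $(\sum\gamma_i)^2\sum k_i/\gamma_i^2\ge(\sum k_i^{1/3})^3$ with $k_i=\nu_i^4/H_{ii}$. ∎

## VI. Worked Examples

The examples below evaluate (8) analytically, taking (as2) and (as4) as given. The error terms in the proofs decay slowly, so no accuracy is claimed at a particular finite capacity.

*The test system of [1].* Each bus trades freely at a price in $[12,18]$, and the battery cost is $0.5b^2+b$. The optimal charge lies in $[-3,3]$, strictly inside the rate limits. Hence $\mathbf H=\mathbf I$, and the optimal blind gap is asymptotic to $2\Lambda\sum_i\nu_i^4/B_i^2$.

*Splitting a battery.* Consider an islanded microgrid with one generator of cost $c_gg^2$, and with operating limits inactive near the optimum. Its battery has capacity $B$, cost $c_bb^2$, and error variance $\nu^2$.

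Divide the battery into $N$ modules with separate alarms. Each has capacity $B/N$, cost $Nc_bb^2$, and error variance $\nu^2/N$, so that using them equally reproduces the original cost and total variance. Then $\mathbf H^{-1}=2(Nc_b\mathbf I+c_g\mathbf 1\mathbf 1^\top)$, which gives

$$\Gamma=4\nu^4(c_b+c_g)\,\frac{N^3c_b}{Nc_b+(N-1)c_g}.$$

The best choice is $N=1$ if $c_g<6c_b$, and $N=2$ if $c_g>6c_b$. With two modules, one can leave its boundary by exchanging energy with the other, which spares the expensive generator.

## VII. Conclusion

Under (as1)–(as4), the cost–capacity tradeoff with alarm-only feedback was determined, including its leading constant. Battery $i$ must be brought back from a boundary about once every $B_i^2/(4\nu_i^2)$ slots. Each recovery costs about $\nu_i^2\Lambda/(2H_{ii})$, and synchronizing recoveries cannot reduce the leading term. The network and the renewable statistics enter that term only through the diagonal of the dual Hessian.

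Errors with unknown bias or with correlation across batteries were not treated. Nor were gauges that work on part of the range, or sharp bounds at moderate capacities.

## Appendix A: Proof of Proposition 1

For the upper bound, define

$$U(\mathbf q):=K\sum_i\phi_i(q^i),\qquad \phi_i(q):=-\log(q+J)-\log(B_i+J-q),$$

with $J:=\max\{4M,K\sqrt N\}$. Dispatch $\mathbf x_t(\boldsymbol\lambda^*+\boldsymbol\delta_t)$ with $\boldsymbol\delta_t:=\nabla U(\mathbf q_t)$, so that $\|\boldsymbol\delta_t\|\le1$.

Direct calculation gives $\phi_i''\le2(\phi_i')^2+8/B_i^2$. Over one step, $\phi_i''$ grows by a factor of at most 4, and projection does not increase $U$. Thus (3) and (4) give

$$\mathbb E_t[R_t+U(\mathbf q_{t+1})-U(\mathbf q_t)]\le-(c-C/K)\|\boldsymbol\delta_t\|^2+CK/B^2 .$$

For a large constant $K$, it follows that $\langle R_t+\|\boldsymbol\delta_t\|^2\rangle=\mathcal O(B^{-2})$. Clipping occurs only from within $2M$ of a boundary, where $\|\boldsymbol\delta_t\|\ge c$. Hence (2) is $\mathcal O(B^{-2})$.

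For the lower bound, consider battery 1 and drop its index. By (1),

$$\mathbb E_t[q_{t+1}^2-q_t^2]\ge2q_t\mathbb E_tb_t+\nu^2-CB\,\mathbb E_t[u^-_t+u^+_t].$$

Combining this with (3) at $\boldsymbol\delta=\vartheta B^{-2}q_t\mathbf 1_1$ yields

$$\langle R_t+C\vartheta(u^-_t+u^+_t)/B\rangle\ge(\vartheta\nu^2/2-C\vartheta^2)/B^2 .$$

Take $\vartheta>0$ small and use (2). ∎

## Appendix B: Preliminaries and Proof of Lemma 1

Let $W_n$ be a sum of $n$ errors of one battery, each with variance $\nu^2$. Besides the inequalities of Hoeffding and Kolmogorov and Donsker's theorem, we use the following facts.

- *Maximal Bernstein inequality [15].* $\mathbb P(\max_{k\le n}|W_k|\ge z)\le2\exp(-z^2/(2n\nu^2+Mz))$.
- *Cramér's theorem [16].* If $z\to\infty$ and $z=o(n^{1/6})$, then $\mathbb P(\pm W_n\ge z\nu\sqrt n)=e^{-(1+o(1))z^2/2}$.
- *Berry–Esseen bound [16].* For every interval $I$, $\mathbb P(W_n\in I)\le C(|I|+1)/\sqrt n$.
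- *Anderson's inequality [17].* A centered Gaussian vector is at least as likely to lie in a symmetric convex set as in any translate of it.

Blindness enters through one construction. To *mute* battery $i$ at a stopping time $\sigma$, run a copy of the system in which the controller receives no later alarm from $i$. The copy has the same seed, the same states, and the same errors at the other batteries.

Given $\mathcal F_\sigma$, the decisions of the copy and the alarms of its other batteries are independent of $(w^i_t)_{t\ge\sigma}$. Let $\tau>\sigma$ be the first time the true controller uses an alarm of $i$. The two systems make the same decisions before $\tau$, and their other batteries raise the same alarms up to and including $\tau$.

*Proof of Lemma 1.* Condition on the past and on the muted copy. The next alarm of $i$ is then the first exit of $W_n$ from a deterministic sequence of intervals of length $B_i$. Let $p(n)$ be the supremum, over all such sequences, of the probability of no exit in $n$ steps. Independence of the increments gives $p(n+n')\le p(n)p(n')$.

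Fix $u,\eta>0$. By Donsker's theorem, $W$ can be coupled with a Brownian motion of variance $\nu_i^2$ so that, with probability $1-o(1)$, they differ by at most $\eta B_i$ up to time $uB_i^2$. Enlarge each interval by $\eta B_i$ on both sides, and center it using Anderson's inequality. Letting $B\to\infty$ and then $\eta\to0$ gives

$$\limsup_{B\to\infty}p(\lfloor uB_i^2\rfloor)\le\mathbb P(\tau_0\ge u),$$

where $\tau_0$ is the exit time of that Brownian motion from $[-\frac12,\frac12]$.

The case $u=1$ and submultiplicativity give $p(\lfloor uB_i^2\rfloor)\le Ce^{-cu}$. The reverse Fatou lemma therefore yields

$$\sum_{n\ge0}p(n)=B_i^2\int_0^\infty p(\lfloor uB_i^2\rfloor)\,du\le(1+o(1))B_i^2\,\mathbb E\tau_0 .$$

Finally, $\mathbb E\tau_0=1/(4\nu_i^2)$. ∎

## Appendix C: Proof of Lemma 2

Let the cycle start at time $\sigma$ with battery $i$ empty. The full case follows by reversing signs. Write $\nu=\nu_i$ and mute the battery at $\sigma$. Let $X_n$ be the sum of its first $n$ scheduled charges in the copy, and $W_n$ the sum of its first $n$ errors. Given the past, $X$ and $W$ are independent.

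If the cycle is longer than $m$, then

$$X_n+W_n>0,\qquad 1\le n\le m. \tag{9}$$

Hoeffding's maximal inequality on dyadic blocks gives a constant $C_0$ such that, except with probability $1/\log^2B$,

$$|W_n|\le C_0\sqrt{\ell n},\qquad 1\le n\le m. \tag{10}$$

*Step 1: The schedule must follow the envelope.* Call $n\le m$ *low* if $X_n<(1-\varepsilon)\nu\sqrt{2\ell n}$. Condition on a path $X$ with $\sum_{n\text{ low}}1/n\ge\varepsilon\log B$.

For a large constant $Q=Q(\varepsilon)$, greedily choose low times $k_1<\dots<k_J$ with $k_1\ge\log B$ and $k_j\ge Qk_{j-1}$. Times below $\log B$ have harmonic mass at most $1+\ell$, and each choice uses up mass at most $1+\log Q$. Hence $J\ge c_\varepsilon\log B$ for some $c_\varepsilon>0$.

If (9) and (10) hold and $Q$ is large enough, then for $2\le j\le J$,

$$W_{k_j}-W_{k_{j-1}}>-(1-\varepsilon)\nu\sqrt{2\ell k_j}-C_0\sqrt{\ell k_j/Q}\ge-(1-\tfrac\varepsilon2)\nu\sqrt{2\ell(k_j-k_{j-1})}.$$

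These increments are independent. By Cramér's theorem, each violates the last bound with probability at least $e^{-(1-\varepsilon/2)\ell}=(\log B)^{-1+\varepsilon/2}$. Thus (9) and (10) hold together with probability at most

$$\exp\big(-(J-1)(\log B)^{-1+\varepsilon/2}\big)\le1/\log^2B .$$

We may therefore assume (9), (10), and $\sum_{n\text{ low}}1/n<\varepsilon\log B$. In particular, $X_n/\sqrt n\ge-C_0\sqrt\ell$ for every $n\le m$.

Put $\omega_n:=1-\sqrt{n/(n+1)}$, which lies in $[\frac1{2(n+1)},\frac1{2n}]$. Then $\sum_{n<m}\omega_n=(1-3\varepsilon)\log B+\mathcal O(1)$, and summation by parts gives

$$\sum_{n=1}^m\frac{X_n-X_{n-1}}{\sqrt n}=\sum_{n<m}\omega_n\frac{X_n}{\sqrt n}+\frac{X_m}{\sqrt m}\ge(1-C\varepsilon)\nu\sqrt{2\ell}\,\log B. \tag{11}$$

*Step 2: Such a schedule is expensive.* In the $n$th slot of the cycle, apply (3) with

$$\boldsymbol\delta_n:=-\xi n^{-1/2}\mathbf 1_i,\qquad \xi:=\nu\sqrt{\ell/2}/H_{ii}.$$

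If the cycle is longer than $m$, its first $m$ charges are those of the copy. By (11),

$$\sum_{n=1}^mR_{\sigma+n-1}\ge(1-C\varepsilon)\frac{\nu^2\Lambda}{H_{ii}}-\sum_{n=1}^mF_{\sigma+n-1}(\boldsymbol\delta_n).$$

The last sum does not depend on the decisions, and its terms are independent given $\mathcal F_\sigma$. Using (4) for $n\le\log B$ and (as3) afterwards, its mean is at most

$$\mathcal O(\ell^2)+(1+o(1))\tfrac12H_{ii}\xi^2\log m\le(1+o(1))\frac{\nu^2\Lambda}{2H_{ii}} .$$

Its terms are bounded by $M\xi/\sqrt n$, and the squares of these bounds sum to $\mathcal O(\Lambda)$. By Hoeffding's inequality, it exceeds its mean by $\varepsilon\Lambda$ with probability at most $e^{-c\varepsilon^2\Lambda}\le1/\log^2B$. Adding the three exceptional probabilities proves the lemma. ∎

## Appendix D: Proof of Theorem 1

We may assume $\mathcal G\le\Gamma\Lambda/B^2$. Fix $\varepsilon<\min\{1/10,1/C_1\}$, take $m$ from Lemma 2, and set

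$$L:=\lceil B^{2-\varepsilon}\rceil,\qquad \Delta:=B^{1-2\varepsilon}.$$

Note that $\Delta^2/m\sim B^{2\varepsilon}$ and $\Delta/\sqrt L\le B^{-3\varepsilon/2}$.

*Step 1: Alarms are rare.* Suppose $q^i_t=0$, and let $v:=\mathbb E_tb^i_t$. By (5), $\mathbb E_tR_t\ge cv^2$. By Jensen's inequality, $\mathbb E_tu^{-,i}_t\ge\mathbb E\max\{-w^i_t,0\}-|v|$. Hence $\mathbb E_t[R_t+u^{-,i}_t]\ge c$. The same argument applies to a full battery. By (2), the total alarm rate $\rho$ satisfies

$$\rho\le C\Lambda/B^2. \tag{12}$$

*Step 2: Long cycles are frequent.* Call a cycle *long* if its length exceeds $L$. The first $L$ slots of all cycles occupy a fraction at most $L\rho=o(1)$ of the time. By Lemma 1, the remainder of a long cycle has mean length at most $(1+o(1))B_i^2/(4\nu_i^2)$. So long cycles of battery $i$ have lower rate at least $(1-o(1))4\nu_i^2/B_i^2$.

*Step 3: Their ends cannot be synchronized.* Call a long cycle of $i$, from $\sigma$ to $\tau$, *crowded* if another battery raises an alarm at some $t\in(\tau-m,\tau]$. The value $y^i_\tau$ is within $2M$ of a boundary, so one of the following holds:

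(i) $|\sum_{k=t}^{\tau-1}w^i_k|>\Delta$;

(ii) $|\sum_{k=t}^{\tau-1}b^i_k|>\Delta$;

(iii) $y^i_t$ is within $3\Delta$ of $\{0,B_i\}$.

By Hoeffding's inequality and a union bound over $t$, case (i) has rate at most $2me^{-c\Delta^2/m}=o(B^{-2})$.

In case (ii), apply (3) with $\boldsymbol\delta=\pm\vartheta(\Delta/m)\mathbf 1_i$. For the appropriate sign,

$$\sum_{k=t}^{\tau-1}R_k\ge\vartheta\Delta^2/m-\sum_{k=t}^{\tau-1}F_k(\boldsymbol\delta).$$

Take $\vartheta$ to be a small constant. For fixed $t$, $\tau$, and sign, the last sum has mean at most $\vartheta\Delta^2/(4m)$ by (4). It exceeds $\vartheta\Delta^2/(2m)$ with probability at most $e^{-c\Delta^2/m}$. Apart from events of rate $o(B^{-2})$, the $m$ slots before $\tau$ therefore carry excess cost at least $cB^{2\varepsilon}$. These windows are disjoint for distinct long cycles of $i$. Case (ii) thus has rate at most $C\mathcal GB^{-2\varepsilon}+o(B^{-2})=o(B^{-2})$.

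In case (iii), note that $t\ge\sigma+L/2$. Mute $i$ at $\sigma$, and consider the first $K:=\lceil B^{\varepsilon/2}\rceil$ alarm times of the copy from $\sigma+L/2$ on. Given the copy, these times are fixed, and until $\tau$ the process $y^i$ is a fixed path plus the error walk. By the Berry–Esseen bound, (iii) occurs at one of them with probability at most $CK\Delta/\sqrt L$. If it occurs only later, the cycle contains more than $K$ alarms of other batteries. By (12), case (iii) has rate at most

$$\rho\,\big(CKB^{-3\varepsilon/2}+1/K\big)=o(B^{-2}).$$

*Step 4: The costs add.* For an uncrowded long cycle of $i$ ending at $\tau$, let $\sigma'\ge\tau$ be the start of the next cycle of $i$ that is longer than $m$. Call $[\tau,\sigma'+m)$ its *recovery interval*.

Recovery intervals of one battery are disjoint, because its next long cycle ends after $\sigma'+m$. Also, for every $t$ in a recovery interval of $i$, that battery has an alarm in $(t-m,t]$. If intervals of two different batteries met, one would start inside the other, and its long cycle would be crowded. Hence all recovery intervals are disjoint.

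By Lemma 2 and (12), cheap cycles have rate at most $3\rho/\log^2B=o(B^{-2})$. Together with Steps 2 and 3, this shows that recovery intervals of $i$ with excess cost at least $(1-C_1\varepsilon)\nu_i^2\Lambda/(2H_{ii})$ have lower rate at least $(1-o(1))4\nu_i^2/B_i^2$. Requiring these intervals to end within the horizon removes at most two per battery. Since $R_t\ge0$,

$$\mathcal G\ge(1-C_1\varepsilon-o(1))\,\Gamma\Lambda/B^2 .$$

Let $\varepsilon\to0$. ∎

## Appendix E: Proof of Lemma 3

By Lemma 1, an episode has mean length at most $n_0+CB^2$. Summing over its slots gives

$$\mathbb E\sum_n\mu_n\le C\sqrt\ell\,\log B=o(\Lambda). \tag{13}$$

Clipping occurs in at most $n_0$ slots of the episode, so it costs $o(\Lambda)$.

Let $\mathbf z_n:=\mathbf q_n-\hat{\mathbf q}_n$ be the counter error, and let $\mathbf W_n$ be the sum of the first $n$ errors from the start of the episode. Values at the end of a stage are taken before any reset. Throughout the episode,

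$$|z^i_0|\le B_i,\qquad |z^i_n-z^i_0-W^i_n|\le2Mn_0. \tag{14}$$

Within either stage, put

$$\mathbf e_n:=\hat{\mathbf q}_n-\boldsymbol\beta_n,\qquad \boldsymbol\delta_n:=\mu_n\mathbf e_n,\qquad V_n:=\tfrac12\mu_n\|\mathbf e_n\|^2 .$$

Each stage starts with $V=0$. Let $\mathbf v_n$ equal $\boldsymbol\beta_{n+1}-\boldsymbol\beta_n$ on the coordinates that receive feedback, and zero elsewhere. Then $\|\mathbf v_n\|^2\le C\sqrt\ell\,\mu_n=o(1)$. Since $\mu_n$ is nonincreasing,

$$V_{n+1}-V_n\le\boldsymbol\delta_n^\top(\mathbf b_n-\mathbf v_n)+C\mu_n. \tag{15}$$

The learning error is at most $B^{-2}\le\mu_n$, so the equality case of (3) gives

$$\mathbb E_n[R_n+\boldsymbol\delta_n^\top(\mathbf b_n-\mathbf v_n)]\le-F(\boldsymbol\delta_n)-\boldsymbol\delta_n^\top\mathbf v_n+C\mu_n. \tag{16}$$

*Part (a).* By (4), the quantity $-F(\boldsymbol\delta)-\boldsymbol\delta^\top\mathbf v_n$ can be positive only if $\|\boldsymbol\delta\|\le C\|\mathbf v_n\|$. It is therefore at most $C\|\mathbf v_n\|^2$. If $\boldsymbol\delta$ is supported on coordinate $i$, (as3) improves this bound to $(1+o(1))(v^i_n)^2/(2H_{ii})$.

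Sum (15) and (16) over a stage, and use $V\ge0$ and (13). It remains to bound the sums of squared speeds. During the escape,

$$\sum_n(v^i_n)^2\le a_i^2\big(1+\tfrac14\log n_1\big)=((1+\varepsilon)^2+o(1))\,\nu_i^2\Lambda .$$

During centering, $\sum_n(v^i_n)^2\le a_i|\hat q^i_{n_1}-B_i/2|/\sqrt{n_1}$. By (14), the expected contribution of this stage is at most $Ca_iB/\sqrt{n_1}=o(\Lambda)$. Both claims follow.

*Part (b).* Let $h:=\ell^{5/4}$. While $V_n<h$, we have $\|\boldsymbol\delta_n\|^2=2\mu_nV_n\le2\mu_nh\le1$. Combine (4), (15), (16), and Hoeffding's lemma. For a small constant $\vartheta>0$,

$$\mathbb E_ne^{\vartheta(V_{n+1}-V_n)}\le e^{\vartheta\mu_n(C\sqrt\ell-cV_n)}\le e^{c\vartheta\mu_n(h/2-V_n)} .$$

Treating $V_n\ge h/2$ and $V_n<h/2$ separately gives

$$\mathbb E_ne^{\vartheta V_{n+1}}\le e^{\vartheta V_n}+C\mu_nh\,e^{\vartheta h/2}.$$

By optional stopping and (13), $V$ reaches $h$ during the stage with probability at most

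$$e^{-\vartheta h}+Ch\sqrt\ell\,e^{\ell-\vartheta h/2}=o(1).$$

The inequality $V_n<h$ gives the asserted tracking bound.

Finally, (5) and the equality case of (3) imply $\|\mathbb E_n\mathbf b_n\|\le C(\|\boldsymbol\delta_n\|+B^{-2})$. While $V_n<h$, this is at most $C\ell/\sqrt{\bar n}$. Over the escape stage these drifts sum to at most $C\ell\sqrt{n_1}=o(d)$. The martingale part of a counter exceeds $d/4$ with probability at most $Cn_1/d^2=o(1)$. ∎

## Appendix F: Proof of Lemma 4

Keep the notation of Appendix E, and let $\tau$ be the length of the episode. In this appendix, set

$$n_2:=n_1+\lceil B\sqrt{n_1}\rceil,\qquad L:=\lceil B^2/\ell\rceil .$$

Then $n_2=o(d^2)$, $d^2=o(L)$, and $L=o(B^2)$.

*Step 1: Regular episodes.* Continue $\mathbf W_n$ beyond the end of the episode. Call the episode *regular* if the following hold for every battery $j$.

(r1) The conclusions of Lemma 3(b) hold.

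(r2) $|W^j_n|\le(1+\varepsilon/2)\nu_j\sqrt{2\ell}\,n/\sqrt{\bar n}$ for all $n\ge n_0$.

(r3) $|W^j_n|\le d$ for $n\le n_2$, and $|W^j_n|\le B_j/(8N)$ for $n\le L$.

(r4) Mute $j$ at the start of the episode, and let $n$ be the elapsed time at any of the first $N+1$ episode ends of the copy. If $z^j_0=0$ or $n\ge L$, then $\big||z^j_0+W^j_n|-B_j/2\big|>6d$.

Given any past, an episode is regular with probability $1-o(1)$. For (r2), cover $[n_0,n_1]$ by $\mathcal O(\log B)$ geometric blocks of ratio $1+\varepsilon/2$. By Bernstein's inequality, each fails with probability at most $(\log B)^{-1-\varepsilon/2+o(1)}$. Beyond $n_1$, the block $[2^kn_1,2^{k+1}n_1]$ fails with probability at most $2e^{-c\ell2^k}$.

Property (r3) follows from Kolmogorov's inequality. For (r4), condition on the copy. A time $n\ge L$ fails with probability at most $Cd/\sqrt L$ by the Berry–Esseen bound. If $z^j_0=0$, a time $n<L$ fails with probability at most $CL/B^2$ by Chebyshev's inequality.

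*Step 2: Only a large error ends a regular episode.* By (r1), for $n_0\le n\le\tau$ each counter is in one of two situations. Either it is within $2d$ of its midpoint, or it is active, is still on its initial side of the midpoint, and satisfies

$$\varsigma_i(\hat q^i_n-\hat q^i_0)\ge a_in/\sqrt{\bar n}-3\ell^{3/8}\sqrt{\bar n}>0. \tag{17}$$

In particular, projecting the counters at the end has no effect. From clock $n_2$ on, every counter is within $d$ of its midpoint.

We claim that any battery $i$ in alarm at the end of a regular episode has

$$|z^i_\tau|\ge B_i/2-2d. \tag{18}$$

This is immediate if its counter is within $2d$ of the midpoint, or if the alarm is at the boundary opposite the counter. In the remaining case, by symmetry, $\varsigma_i=1$, (17) holds, and $q^i_\tau=0$.

Any overflow of this battery then occurred before clock $n_0$. Such overflow totals at most $2Mn_0$ and requires $q^i_0\ge B_i-2Mn_0$, so it does not exceed $q^i_0$. Therefore $q^i_\tau\ge\hat q^i_\tau-\hat q^i_0+W^i_\tau$. This is positive by (17), (r2), and $\tau\ge\bar\tau$, which is a contradiction.

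*Step 3: Episode rates.* Let $\varrho$ be the rate of all episodes, and $\varrho_i$ the rate of regular episodes ending with an alarm of $i$. Let $z'$ be the error of counter $i$ after the end-of-episode correction.

By (14), $|z'|\le\min\{B_i,|z^i_0+W^i_\tau|+2Mn_0\}$. In an episode counted by $\varrho_i$, we have $z'=0$, and (18) gives $|z^i_0+W^i_\tau|\ge B_i/2-3d$. With $I$ the indicator of such an episode,

$$(z')^2\le(z^i_0+W^i_\tau)^2+Cn_0B-(B_i/2-3d)^2I .$$

By Wald's identities, $(z^i_0+W^i_\tau)^2$ has conditional mean $(z^i_0)^2+\nu_i^2\mathbb E\tau$. Sum over the episodes started by time $T$, whose expected total length is at most $T+CB^2$ by Lemma 1. Dividing by $T$ and letting $T\to\infty$ gives

$$(B_i/2-3d)^2\varrho_i\le\nu_i^2+Cn_0B\varrho .$$

Step 1 gives $(1-o(1))\varrho\le\sum_i\varrho_i$. These inequalities imply

$$\varrho=\mathcal O(B^{-2}),\qquad \varrho_i\le(1+o(1))4\nu_i^2/B_i^2. \tag{19}$$

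*Step 4: One active battery at a time.* We use two observations.

(A) *Among any $N+1$ consecutive regular episodes, one has length at least $L$.*

Some battery is in alarm at the end of two of them. By (18), its error grows from zero to magnitude at least $B_i/2-2d$ within at most $N$ episodes. By (r3) and (14), this is impossible if all are shorter than $L$.

(B) *Suppose episodes $k-N,\dots,k$ are regular, and episode $k$ has length at least $n_2$ and ends with an alarm of $i$. Then episode $k+1$ has $\mathcal A=\{i\}$. If it is regular, it too has length at least $n_2$.*

Fix $j\ne i$. At the end of episode $k$, counter $j$ is within $d$ of its midpoint, so $|z^j|\le B_j/2+d$. Let $k'$ be the last of the episodes $k-N+1,\dots,k$ that starts with a reset of $j$. If there is none, put $k':=k-N$.

Mute $j$ at the start of $k'$. The end of episode $k$ is among the first $N+1$ episode ends of this copy. Either the initial error of $j$ is zero, or the elapsed time is at least $L$ by (A). Thus (r4) and (14) give $\big||z^j|-B_j/2\big|>5d$, and hence

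$$|z^j|<B_j/2-5d .$$

By (18), battery $j$ is not in alarm, so the next active set is $\{i\}$. If the next episode is regular, (r3) and (14) keep every error below the threshold (18) up to clock $n_2$. This proves (B).

Now suppose that episodes $k-2N,\dots,k$ are all regular. By (A), one of $k-N,\dots,k$ has length at least $L\ge n_2$. Applying (B) repeatedly shows that episode $k+1$ has $\mathcal A=\{i\}$, where $i$ is the battery that ended episode $k$.

By Step 1, episodes not preceded by $2N+1$ regular ones have rate $o(\varrho)=o(B^{-2})$. The lemma now follows from (19). ∎
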